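# Sharp Minimax Rates for Sparse Network Edge Embedding under Heteroskedastic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge embedding summarizes a sample of networks by a few latent factors that act on a small set of edges. For $n$ networks with $d$ edges, $r$ factors and $s$ active edges, Dong et al. (2025) bounded the squared Frobenius error by $sr\log d/n$ under unknown heteroskedastic noise. They assumed coherence $O(1/r)$, a bounded condition number and an accurate initial value. We obtain the optimal order $s\{r+\log(ed/s)\}/n$, under any fixed coherence bound below $1/2$ and with no initial value. This is a special case of a rate that is explicit in all signal eigenvalues and all noise variances, and is free of the condition number. A lower bound matches it for each individual variance profile, even when the profile is known, unless a few edges are far noisier than both the signal and all other edges. A polynomial-time algorithm attains the same rate. For signal and noise of constant order, it needs no initial value once $n\gtrsim s^2\log(ed/s)$.

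## 1 Introduction

Many studies record one weighted network per subject and ask which edges carry the variation between subjects. Brain connectivity is a leading example. The edges far outnumber the subjects, few of them are informative, and the noise level changes from edge to edge. A large sample variance may therefore indicate either signal or noise.

Dong et al. (2025) model such data by a row-sparse factor model. Building on Ji et al. (2023), they estimate it by contrastive learning with adaptive masks (ACERL). Their main result, Theorem 3.2 of that paper, gives a squared error of order $sr\log d/n$. They compare it with the lower bound $s(r+\log d)/n$ from sparse principal components analysis (PCA), and conclude optimality for bounded $r$.

Two other lines of work are close. For equal noise variances, Cai et al. (2013) found the minimax rate for the sparse principal subspace; see also Vu and Lei (2013) and Ma (2013). These methods target eigenvectors of the full covariance, which unequal variances distort. For unequal variances, Zhang et al. (2022) introduced HeteroPCA and proved its optimality in spectral norm. Zhou and Chen (2025) and Li and Shkolnik (2024) treated ill-conditioned signals. These methods do not use sparsity, and their errors involve the noise of all $d$ coordinates. Sharp rates for a given variance profile are known for sparse detection in the sequence model (Chhor et al., 2024).

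For the problem that is both sparse and heteroskedastic, we know of no better Frobenius bound than that of Dong et al. It leaves open the correct dependence on the rank, the effect of the individual variances, and the construction of a valid initial value.

This article addresses all three. First, we prove an upper bound that removes the gap of order $r\wedge\log d$ and follows the whole variance profile. It relaxes the coherence requirement from $c/r$ to any constant below $1/2$, and needs neither a bounded condition number nor an initial value. Second, we give a polynomial-time algorithm with the same error, built on a globally convergent rule for recovering the diagonal. Third, we prove a lower bound for each fixed profile, which shows that not knowing the variances costs only a constant factor. Finally, we weaken the signal condition for exact edge selection by a factor of order at least $\sqrt s$.

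We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\lambda_k(A)$ for the $k$th largest eigenvalue, and $\circ$ for the entrywise product. The diagonal and off-diagonal parts of $A$ are $D(A)$ and $\Delta(A)$, and $A_j$ is its $j$th row. The matrix $A_{\mathcal I}$ is $A$ with the rows outside $\mathcal I$ set to zero. In $A_{\mathcal I\mathcal I}$ the columns outside $\mathcal I$ are also set to zero. For an orthogonal projector $\Pi$, let $\Pi_\perp=I-\Pi$. The coherence $\operatorname{coh}(A)$ is the largest diagonal entry of the projector onto the column space of $A$.

Section 2 defines the estimators and Section 3 states their guarantees. Section 4 treats edge selection, and Section 5 relates the rate to sparse PCA. All proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 Model set-up

Subject $i\in[n]$ contributes the vector of edge weights
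$$x_i=Q^*z_i+\xi_i\in\mathbb R^d. \tag{2.1}$$
The pairs $(z_i,\xi_i)$ are i.i.d., and $z_i$ and $\xi_i$ are centered and independent. We assume $\operatorname{Cov}(z_i)=I_r$, while $\operatorname{Cov}(\xi_i)$ is diagonal and unknown. The embedding $Q^*\in\mathbb R^{d\times r}$ has rank $r$. Its rows $q_j$ vanish outside a set $S$ with $|S|\le s\le d$. The target is
$$L=Q^*Q^{*\top}=U\Lambda U^\top,\qquad \Lambda=\operatorname{diag}(\ell_1,\dots,\ell_r),\quad \ell_1\ge\dots\ge\ell_r>0,$$
where $U$ has orthonormal columns. Let $P=UU^\top$. Our estimators take as inputs $r$, $s$ and an upper bound $\mu<1/2$ on $\operatorname{coh}(L)$. Put $\gamma=1-2\mu$.

### 2.2 Contrastive loss function

Let $M=n^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. ACERL forms two views of each network. Edge $j$ is shared equally between them with probability $p_j$, and otherwise goes to one view at random. Averaged over the masks, the regularized triplet loss equals, up to a constant,
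$$\tfrac18\big\|QQ^\top-\Delta(M)-\operatorname{diag}(p)D(M)\big\|_F^2 .$$
(Dong et al. write the weight as $p_j^2$, which corresponds to sharing with probability $p_j^2$.) Choosing the masks thus amounts to choosing the diagonal of the matrix being fitted.

We treat that diagonal as a free parameter. Minimizing over it leaves the minimum residual criterion of Harman and Jones (1966), which we constrain as follows:
$$\widetilde Q\in\arg\min\Big\{\|\Delta(QQ^\top-M)\|_F:\ Q\in\mathbb R^{d\times r}\text{ has at most }s\text{ nonzero rows},\ \operatorname{coh}(Q)\le\mu\Big\}. \tag{2.2}$$
This estimator involves a search over supports. The next one does not.

### 2.3 Two-level iterative estimation

The inner level fills in the diagonal, and the outer level selects edges. For symmetric $A$, let $[A]_r$ keep the positive parts of the $r$ largest eigenvalues and set the other eigenvalues to zero. It is a Frobenius-nearest positive semidefinite (PSD) matrix of rank at most $r$. Let $HT(A)=A_{\mathcal J\mathcal J}$, where $\mathcal J$ indexes the $s$ rows of largest norm. Set $K=\lceil\log_2(nd)\rceil$.

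**Algorithm 1 (diagonal calibration).** The input is a symmetric $T$ with zero diagonal.

1. Set $\rho=4\|T\|$ and $A=T+\rho I$.
2. While $\rho>\gamma\lambda_r(A)/300$, and for at most $\lceil4\gamma^{-1}\log n\rceil$ rounds, update all diagonal entries simultaneously and then shrink $\rho$:
$$A_{jj}\leftarrow A_{jj}-\frac1{(A^{-1})_{jj}}+\Big(1-\frac\gamma2\Big)\rho,\qquad \rho\leftarrow\Big(1-\frac\gamma4\Big)\rho .$$
3. Repeat $K$ times: let $\Pi$ project onto the top $r$ eigenvectors of $A$, solve $(\Pi_\perp\circ\Pi_\perp)u=-\operatorname{diag}(\Pi_\perp T\Pi_\perp)$, and set $A=T+\operatorname{diag}(u)$.
4. Return $\operatorname{Cal}(T)=[A]_r$. If a matrix to be inverted is singular, return $0$.

In Step 2, $A_{jj}-1/(A^{-1})_{jj}$ is the variance of edge $j$ explained by the other edges, which is the communality bound of Guttman (1956). Suppose the diagonal of $A$ overshoots that of $L$ by at most $\rho$. We show that this quantity then undershoots $L_{jj}$ by at most $2\mu\rho$, up to noise. Adding a margin between $2\mu\rho$ and $\rho$ restores a smaller overshoot, so no starting point is needed. Step 3 is a Newton step of the type used for inverse eigenvalue problems (Friedland et al., 1987). The matrix $\Pi_\perp\circ\Pi_\perp$ is classical in factor analysis (Anderson and Rubin, 1956; Saunderson et al., 2012).

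**Algorithm 2 (edge embedding).**

1. Take a PSD matrix $L^{\rm init}$ of rank at most $r$, and set $\widehat L_0=HT(L^{\rm init})$. The default is $L^{\rm init}=\operatorname{Cal}(T_0)$, where $T_0$ keeps the $\binom s2$ symmetric pairs of entries of $\Delta(M)$ that are largest in absolute value.
2. For $k=1,\dots,K$, let $V$ hold the top $r$ eigenvectors of $\widehat L_{k-1}$. Let $\mathcal J$ index the $s$ rows of $\Delta(M)V$ with largest norm, and set $\widehat L_k=HT\big(\operatorname{Cal}(\Delta(M)_{\mathcal J\mathcal J})\big)$.
3. Return any $\widehat Q\in\mathbb R^{d\times r}$ with $\widehat Q\widehat Q^\top=\widehat L_K$.

The matrix $T_0$ is a thresholded covariance (Bickel and Levina, 2008). The selection rule is a diagonal-free version of the thresholding steps of Ma (2013) and Cai et al. (2013). The total cost is $O(K^2/\gamma)$ eigendecompositions and inversions of $d\times d$ matrices.

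## 3 Theoretical Guarantees

We give upper bounds for the two estimators, followed by a lower bound. Two conditions are used.

**Assumption 3.1.** There are $K_0\ge1$ and $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)\succ0$ such that, for all $u$,
$$\mathbb E e^{\langle u,z_i\rangle}\le e^{K_0^2\|u\|^2/2},\qquad \mathbb E e^{\langle u,\xi_i\rangle}\le e^{K_0^2u^\top\Sigma u/2}.$$

**Assumption 3.2.** $\operatorname{coh}(L)\le\mu<1/2$.

Gaussian data with noise variances $\sigma_j^2$ satisfy Assumption 3.1 with $K_0=1$. The sub-Gaussian setting of Dong et al. is covered by taking all $\sigma_j$ equal to the largest noise level. The noise coordinates need not be independent.

The constant $1/2$ is the threshold found by Saunderson et al. (2012) for noiseless decomposition, and it cannot be raised. Indeed, the loadings $(1,1)^\top$ and $(a,1/a)^\top$ give the same Gaussian law for suitable noise variances, and the coherence of the second tends to $1/2$ as $a\to1$.

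We number the edges so that $\sigma_1\ge\dots\ge\sigma_d$. The estimators do not use this order. Define
$$\tau=\sum_{k\le r}\ell_k,\qquad \nu=\ell_1+\sigma_1^2,\qquad v_k=\sum_{j\le k}\sigma_j^2,\qquad \phi_s=s\max_{s\le j\le d}\sigma_j^2\log\frac{ej}s .$$
Our rate is $\Psi/n$, where
$$\Psi=(\tau+v_r)(\tau+v_s)+\nu\phi_s. \tag{3.1}$$
The first term pays for estimating the embedding on the $s$ noisiest edges, and the second for locating the support. For a confidence parameter $t\ge1$, put
$$\Psi_t=\min\Big\{\Psi+t\nu(\tau+v_s),\ \ r\nu^2\big(s\log(ed/s)+t\big)\Big\}. \tag{3.2}$$
Then $\ell_1^2\le\Psi_t\le(1+t)\Psi$. Unless called absolute, $C$ denotes a sufficiently large constant that depends only on $K_0$ and on a lower bound for $\gamma$.

**Theorem 3.1.** Suppose Assumptions 3.1 and 3.2 hold, $t\ge1$, and
$$n\ge C\big(1+\sigma_1^4/\ell_r^2\big)\big(s\log(ed/s)+t\big). \tag{3.3}$$
Then, with probability at least $1-9e^{-t}$,
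$$\|\widetilde Q\widetilde Q^\top-Q^*Q^{*\top}\|_F^2\le C\Psi_t/n .$$

Dong et al. work with $\ell_1\asymp\ell_r\asymp\sigma_1\asymp1$. In that regime the bound implies
$$\|\widetilde Q\widetilde Q^\top-Q^*Q^{*\top}\|_F^2\lesssim\frac{s\{r+\log(ed/s)+t\}}n\wedge\frac{r\{s\log(ed/s)+t\}}n. \tag{3.4}$$
Taking $t=s\log d$ recovers their rate and their confidence level under their sample size condition. Taking $t\lesssim r+\log(ed/s)$ improves their rate by a factor of order at least $r\wedge\log d$. Their coherence condition also forces $r\lesssim\sqrt s$, whereas Assumption 3.2 allows $r$ proportional to $s$.

**Theorem 3.2.** Suppose the conditions of Theorem 3.1 hold, together with one of the following.

(a) The initial value, which may depend on the data, satisfies $\|L^{\rm init}-L\|_F\le\ell_r/12$, and $n\ge C\Psi_t/\ell_r^2$.

(b) The default initial value is used, and
$$n\ge C(\nu/\ell_r)^2s^2\big(\log(ed/s)+t\big). \tag{3.5}$$

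Then, with probability at least $1-9e^{-t}$, Algorithm 2 satisfies $\|\widehat Q\widehat Q^\top-Q^*Q^{*\top}\|_F^2\le C\Psi_t/n$.

Assumption 3.4 of Dong et al. implies an initial error of at most $\ell_r/20$, so every initial value they allow is admitted in (a). When the extra sample size condition in (a) fails, the initial value itself already satisfies the conclusion.

Part (b) supplies an initial value. The error bound that Dong et al. quote for theirs is of order $s/\sqrt r$, which does not verify their assumption. Reductions from planted clique suggest that the factor $s^2$ is unavoidable in polynomial time, even with one factor and equal variances (Berthet and Rigollet, 2013; Gao et al., 2017; Brennan and Bresler, 2019). We prove no computational lower bound here.

For the statistical lower bound, fix any $\ell_1\ge\dots\ge\ell_r>0$ and any $\Sigma$ as above. Let $\mathcal M$ contain all $Q\in\mathbb R^{d\times r}$ with at most $s$ nonzero rows, $\operatorname{coh}(Q)\le\mu$, and $\ell_k/2\le\lambda_k(QQ^\top)\le2\ell_k$ for every $k\le r$. Under $\mathbb P_Q$ the $x_i$ are i.i.d. $N(0,QQ^\top+\Sigma)$.

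**Theorem 3.3.** Let $m=\lceil1/\mu\rceil$. Suppose $s\ge2mr$ and $n\ge(1+\sigma_1^4/\ell_r^2)s\log(ed/s)$. Put
$$\nu_k=\ell_k+\sigma_{2mk}^2,\qquad \underline\Psi=\Big(\sum_{k\le r}\nu_k\Big)(\tau+v_s)+\nu_1\phi_s .$$
There is an absolute $c>0$ such that every estimator $\widehat L$, even one that knows $\Sigma$, satisfies
$$\sup_{Q\in\mathcal M}\mathbb P_Q\big(\|\widehat L-QQ^\top\|_F^2\ge c\underline\Psi/n\big)\ge1/20 .$$
Moreover, $\underline\Psi\asymp\Psi$ in each of two cases: (i) $r\sigma_1^2\lesssim\tau$; (ii) $\mu$ is fixed and $\sigma_1^2\lesssim\ell_1+\sigma_{2m}^2$.

The class $\mathcal M$ is empty unless $s\ge r/\mu$, so the condition $s\ge2mr$ costs only a constant. Case (i) contains the regime of Dong et al., including their coherence level $c/r$. Case (ii) allows any spectrum. For $\mu=0.4$, it only asks that the largest noise variance be within a constant factor of the top signal eigenvalue plus the sixth largest variance.

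In both cases, under (3.3), $\Psi/n$ is the minimax rate for the given spectrum and profile. When a few edges dominate both the signal and all other noise, our two bounds can differ. Our upper bounds concern (2.2) and Algorithm 2, and we do not claim that the ACERL iteration itself attains them.

## 4 Downstream Tasks

The classification and community detection bounds of Dong et al. take the Frobenius error as their input, so Theorems 3.1 and 3.2 can be substituted there. Edge selection admits a larger gain. Let $\widehat V$ hold the top $r$ eigenvectors of $\widehat L_K$, and give edge $j$ the score $\|(\Delta(M)\widehat V)_j\|$.

**Theorem 4.1.** Suppose Assumptions 3.1 and 3.2 hold, the default initial value is used, $n\ge C(\nu/\ell_r)^2s^2\log d$, and
$$\min_{j\in S}\|q_j\|\ge C\nu\sqrt{\frac{r+\log d}{n\ell_r}} .$$
Then, with probability at least $1-11/d$, every edge in $S$ scores higher than every edge outside $S$.

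In the constant-order regime this requires $\|q_j\|\gtrsim\sqrt{(r+\log d)/n}$. Theorem 4.2 of Dong et al. requires $\|q_j\|\gtrsim\sqrt{sr\log d/n}$, with an assumed initial value in place of our sample size condition.

## 5 Comparison with Sparse PCA

If $\sigma_j\equiv\sigma$ and $\ell_k\asymp\ell$, then
$$\Psi\asymp\ell^2r^2+(\ell+\sigma^2)\sigma^2s\{r+\log(ed/s)\}.$$
The second term, divided by $n\ell^2$, is the subspace rate of Cai et al. (2013). The first is the cost of estimating $L$ within its column space. So the best rate for equal variances remains attainable when the variances are unequal and unknown.

Unequal variances can also make the problem easier. Let $\ell_k\asymp1$. If $d_0\ge s$ edges have unit variance and the rest have variance at most $1/\log(ed/s)$, the rate is $s\{r+\log(ed_0/s)\}/n$. If $\sigma_j^2=j^{-a}$ for a fixed $a\in(0,1)$, the rate is $(r^2+rs^{1-a})/n$, which does not involve $d$. The bound of Dong et al. is $sr\log d/n$ in both examples.

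# Supplementary Appendix

## A Auxiliary Lemmas

The results in this section are known.

**Lemma A.1** (Tu et al., 2016, Lemma 5.4). For every $Q\in\mathbb R^{d\times r}$ there is an orthogonal $O$ with $\|QO-Q^*\|_F^2\le\|QQ^\top-L\|_F^2/\{2(\sqrt2-1)\ell_r\}$.

**Lemma A.2** (principal angles). For an orthogonal projector $\Pi$ of rank $r$,
$$\|\Pi-P\|=\|\Pi_\perp U\|\le\|\Pi_\perp L\|/\ell_r,\qquad \|P_\perp\Pi\|_F=\|\Pi_\perp U\|_F\le\|\Pi_\perp L\|_F/\ell_r .$$
The inequalities follow from $U=LU\Lambda^{-1}$.

**Lemma A.3** (Vershynin, 2018, Chapters 2–5). The following hold with an absolute $C$.

(i) $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. The centered mean of $n$ i.i.d. copies of $X$ has $L^q$ norm at most $C\|X\|_{\psi_1}(\sqrt{q/n}+q/n)$.

(ii) For a standard Gaussian vector $g$, the $L^q$ norm of $\|\Gamma^{1/2}g\|$ is at most $\sqrt{\operatorname{tr}\Gamma}+C\sqrt{q\|\Gamma\|}$.

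(iii) There is a set $\mathcal N$ of at most $9^k$ unit vectors in $\mathbb R^k$ with $\|A\|\le2\max_{u\in\mathcal N}|u^\top Au|$ for all symmetric $A$.

(iv) If $B$ has at most $k$ rows and columns, and independent centered entries bounded by $b$, then $\mathbb E\|B\|\le Cb\sqrt k$.

**Lemma A.4** (Pinsker's inequality for $N=2$, Fano's for $N\ge3$; Tsybakov, 2009, Chapter 2). If $N\ge2$ distributions have pairwise Kullback–Leibler divergences at most $(\log N)/8$, every test among them has average error probability at least $1/5$.

## B Proofs for Section 3

Supporting lemmas are stated where they are first needed and are proved in Section B.4.

### B.1 Proof of Theorem 3.1

Let $y_i=Q^*z_i$, and write $M_{yy}$, $M_{\xi y}$ and $M_{\xi\xi}$ for the centered sample covariances. Then
$$E:=\Delta(M)-\Delta(L)=\Delta(E_1)+E_2,\qquad E_1=M_{yy}-L+M_{\xi y}+M_{\xi y}^\top,\qquad E_2=\Delta(M_{\xi\xi}).$$
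Call $\mathcal I$ *admissible* if $S\subseteq\mathcal I$ and $|\mathcal I|\le3s$. With maxima over admissible sets, define
$$\omega=\max_{\mathcal I}\big\{\|(E_1)_{\mathcal I\mathcal I}\|_F+\|(E_2)_{\mathcal I\mathcal I}U\|_F\big\},\qquad \zeta=\max_{\mathcal I}\|(E_2)_{\mathcal I\mathcal I}\| .$$
Let $\chi^2$ be the largest sum of squares of at most $2s^2$ entries of $E$.

The error will be governed by $\omega$ rather than $\sqrt r\,\zeta$. Because $U$ is fixed, $\omega$ pays the logarithm once per edge, and not once per edge and factor.

**Lemma B.1.** If $t\ge1$ and $n\ge t+10s\log(ed/s)$, then with probability at least $1-9e^{-t}$,
$$\omega^2\le\frac{C\Psi_t}n,\qquad \zeta^2\le C\sigma_1^4\frac{s\log(ed/s)+t}n,\qquad \chi^2\le C\nu^2s^2\frac{\log(ed/s)+t}n .$$

**Lemma B.2.** (i) Let $\Pi$ be an orthogonal projector with $\max_j\Pi_{jj}\le\mu'<1/2$. Then $\|(\Pi_\perp\circ\Pi_\perp)h\|_q\ge\frac12(1-2\mu')\|h\|_q$ for all $h$ and $q\in\{2,\infty\}$.

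(ii) If $A$ and $A'$ are PSD with coherence at most $\mu$, then $\|A'-A\|_F\le5\gamma^{-1}\|\Delta(A'-A)\|_F$.

**Lemma B.3.** Let $N$ be symmetric, let $L'$ be PSD of rank at most $r$, and put $R=L'-L$. Then
$$\langle N,R\rangle\le2\|NU\|_F\|R\|_F+2\|N\|\|R\|_F^2/\ell_r .$$

The feasible set in (2.2) is closed, because the column space of a limit lies in a limit of the column spaces. The objective is coercive on it, by Lemma B.2(ii) with $A=0$. So a minimizer exists.

Put $R=\widetilde Q\widetilde Q^\top-L$. Then $R=R_{\mathcal I\mathcal I}$ for an admissible $\mathcal I$. Since $Q^*$ is feasible, $\|\Delta(R)\|_F^2\le2\langle E,R\rangle$. Lemma B.2(ii), and Lemma B.3 with $N=(E_2)_{\mathcal I\mathcal I}$, give
$$\frac{\gamma^2}{25}\|R\|_F^2\le4\omega\|R\|_F+\frac{4\zeta}{\ell_r}\|R\|_F^2 .$$
On the event of Lemma B.1, condition (3.3) gives $\zeta\le\gamma^2\ell_r/200$. Hence $\|R\|_F\le200\,\omega/\gamma^2$. ∎

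### B.2 Proof of Theorem 3.2

The inner level has the following deterministic guarantee.

**Lemma B.4.** Let $T=\Delta(L)+F$ be symmetric with zero diagonal. If $\|F\|\le\gamma^2\ell_r/3200$ and $n\ge2400\,\ell_1/(\gamma\ell_r)$, then
$$\|\operatorname{Cal}(T)-L\|_F\le144\,\|FU\|_F/\gamma+\ell_r/(32n).$$

Truncation loses only a constant. For symmetric $A$, the choice of rows gives $\|A-HT(A)\|_F^2\le2\|A_{S^c}\|_F^2\le2\|A-L\|_F^2$. Thus
$$\|HT(A)-L\|_F\le3\|A-L\|_F. \tag{B.1}$$
Truncation also keeps a matrix PSD and does not increase its rank.

We work on the event of Lemma B.1. Condition (3.5) implies $n\ge C\Psi_t/\ell_r^2$, by (3.2) and $r\le s$. So in both cases $\omega/\ell_r$, $\zeta/\ell_r$ and $\ell_1/(n\ell_r)$ are below any prescribed constant once $C$ is large.

*Initial value.* In case (b), restrict $\Delta(M)$ to the union of the supports of $T_0$ and $\Delta(L)$, which has at most $2s^2$ entries. The matrix $T_0$ is at least as close to this restriction as $\Delta(L)$ is. Hence $\|T_0-\Delta(L)\|_F\le2\chi$. By (3.5) and Lemma B.4,
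$$\|L^{\rm init}-L\|_F\le288\chi/\gamma+\ell_r/(32n)\le\ell_r/12 .$$
Put $\delta_k=\|\widehat L_k-L\|_F$. In both cases (B.1) gives $\delta_0\le\ell_r/4$.

*Selection.* Suppose $\delta_{k-1}\le\ell_r/4$. Then $\widehat L_{k-1}$ has rank $r$, so $V$ spans its column space and has at most $s$ nonzero rows. Lemma A.2 gives $\|P_\perp V\|_F\le\delta_{k-1}/\ell_r\le1/4$. The union $\mathcal I$ of $S$, $\mathcal J$ and the row support of $V$ is admissible. Splitting $V=PV+P_\perp V$ yields
$$\|(EV)_{\mathcal I}\|_F\le\eta:=\omega+\zeta\delta_{k-1}/\ell_r .$$

The smallest singular value of $U^\top V$ is at least $\sqrt{15/16}$. Also $L_{jj}=\langle L_j,P_j\rangle\le\sqrt\mu\|L_j\|$. Therefore
$$\|(\Delta(L)V)_j\|\ge\|L_jV\|-L_{jj}\ge\big(\sqrt{15/16}-\sqrt{1/2}\big)\|L_j\|\ge\|L_j\|/4. \tag{B.2}$$

Since $|S\setminus\mathcal J|\le|\mathcal J\setminus S|$, the selection rule gives
$$\|(\Delta(M)V)_{S\setminus\mathcal J}\|_F\le\|(\Delta(M)V)_{\mathcal J\setminus S}\|_F=\|(EV)_{\mathcal J\setminus S}\|_F .$$
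Hence $\|(\Delta(L)V)_{S\setminus\mathcal J}\|_F\le\sqrt2\eta$. By (B.2), $\|L_{\mathcal J^c}\|_F\le4\sqrt2\eta$, and so $\|L-L_{\mathcal J\mathcal J}\|_F\le8\eta$.

*Calibration.* The input of Algorithm 1 is $\Delta(L)+F$, where $F=E_{\mathcal J\mathcal J}-\Delta(L-L_{\mathcal J\mathcal J})$. We have $\|F\|\le\omega+\zeta+8\eta\le9(\omega+\zeta)$, so Lemma B.4 applies.

The matrix $(E_2)_{\mathcal J\mathcal J}U$ consists of rows of $(E_2)_{\mathcal I\mathcal I}(U-U_{\mathcal J^c})$, and $\|U_{\mathcal J^c}\|_F\le\|L_{\mathcal J^c}\|_F/\ell_r$. As $\zeta\le\ell_r$, it follows that $\|FU\|_F\le\omega+8\eta+8\eta\le17\eta$. Lemma B.4 and (B.1) now give
$$\delta_k\le\frac{7344}\gamma\Big(\omega+\frac{\zeta\delta_{k-1}}{\ell_r}\Big)+\frac{\ell_r}{10n}\le\frac{\delta_{k-1}}2+\frac{7344\,\omega}\gamma+\frac{\ell_r}{10n}.$$
The right side is at most $\ell_r/4$, which closes the induction. Since $2^{-K}\le1/n$, we get $\delta_K\le C\omega+\ell_r/n$. Finally, $\ell_r^2\le\Psi_t$. ∎

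### B.3 Proof of Theorem 3.3

Constants in this proof are absolute, except in the last paragraph. We use the following form of Assouad's method.

**Lemma B.5.** Let $\mathcal G$ be a finite set and $2\le N\le e^n$. For $\theta\in[N]^{\mathcal G}$, let $Q_\theta\in\mathbb R^{d\times r}$, $L_\theta=Q_\theta Q_\theta^\top$ and $\Omega_\theta=L_\theta+\Sigma$. Suppose that:

1. $\|L_\theta-L_{\theta'}\|_F^2\ge\sum_gw_g\mathbf 1\{\theta_g\ne\theta'_g\}$ for some weights $w_g>0$ with sum $W$.
2. Changing one coordinate of $\theta$ adds a vector $b$ to one column $q$ of $Q_\theta$, where $\alpha=q^\top\Omega_\theta^{-1}q$ and $\beta=b^\top\Omega_\theta^{-1}b$ satisfy $n\beta(\alpha+\beta)\le(\log N)/32$.
3. $Q_\theta\in\mathcal M$ for at least a fraction $19/20$ of the $\theta$.

Then for every $\widehat L$, some $Q\in\mathcal M$ has $\mathbb P_Q(\|\widehat L-QQ^\top\|_F^2\ge W/40)\ge1/20$.

We always have $\alpha\le1\wedge q^\top\Sigma^{-1}q$ and $\beta\le b^\top\Sigma^{-1}b$. Since $\tau\le\sum_k\nu_k\le\tau+v_s$,
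$$\underline\Psi\le2v_s\sum_k\nu_k+\nu_1\phi_s+\tau^2 .$$
It therefore suffices to construct one family for each of these three terms. Let $a\in(0,1/4]$ be a small absolute constant. The sample size condition gives
$$\frac{(\ell_k+\sigma_1^2)^2}{n\ell_k^2}\le\frac2{s\log(ed/s)}\qquad(k\le r). \tag{B.3}$$

Let column $k$ of $U_0\in\mathbb R^{d\times r}$ equal $m^{-1/2}$ on the even indices in $(2m(k-1),2mk]$, and zero elsewhere. The first two families have the form $Q=(U_0+B)\Lambda^{1/2}$, with $B$ supported on odd rows. Three facts apply to both.

- We have $(U_0+B)^\top(U_0+B)=I+B^\top B$. So the eigenvalue and coherence constraints hold when $\|B\|\le1$ and $\max_j\|B_j\|^2\le1/m$.
- The odd rows of $QQ^\top U_0$ are those of $B\Lambda$. So $\|L_\theta-L_{\theta'}\|_F\ge\|(B_\theta-B_{\theta'})\Lambda\|_F$.
- Column $k$ of $U_0$ lies on edges of variance at least $\sigma_{2mk}^2$, and $1\wedge(\ell_k/\sigma_{2mk}^2)\le2\ell_k/\nu_k$. So for column $k$ of $Q$,
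$$\alpha\le2\ell_k/\nu_k+\sum_j\ell_kB_{jk}^2/\sigma_j^2. \tag{B.4}$$

*Family 1: the noisiest edges.* Take $N=2$ and $B_{jk}=\pm a\sigma_j\sqrt{\nu_k/n}/\ell_k$ for odd $j\le s$ and $k\le r$. The row support lies in $[s]$. By (B.3), $B_{jk}^2\le2a^2/s$, so $\|B_j\|^2\le1/m$. Lemma A.3(iv) and Markov's inequality give condition 3.

By (B.3) and (B.4), $\alpha\le4\ell_k/\nu_k$. Flipping a sign in column $k$ has $\beta\le4a^2\nu_k/(n\ell_k)\le8a^2\ell_k/\nu_k$. Thus $n\beta(\alpha+\beta)\le48a^2$, which gives condition 2. The odd indices carry at least half of $v_s$, so $W\ge2a^2v_s\sum_k\nu_k/n$.

*Family 2: the support.* Let $j_*$ attain the maximum in $\phi_s$. If $j_*<2s$, then $\phi_s\le2v_s$ and Family 1 suffices. Otherwise put $N=\lfloor j_*/s\rfloor\ge2$, and note that $\log N\le\log(ed/s)\le n$.

Form $\lfloor s/2\rfloor$ disjoint groups of $N$ odd indices in $[j_*]$, and let $\theta$ pick one edge from each group. Set $B_{j1}=a\sigma_{j_*}\sqrt{\nu_1\log N/n}/\ell_1$ on the picked edges, and all other entries to zero. Then $Q$ has at most $mr+s/2\le s$ nonzero rows. By (B.3), $B_{j1}^2\le2a^2/s$, so every $Q_\theta$ lies in $\mathcal M$.

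All candidate edges have $\sigma_j\ge\sigma_{j_*}$. Hence (B.3) and (B.4) give $\alpha\le4\ell_1/\nu_1$ and $\beta\le2a^2\nu_1\log N/(n\ell_1)\le4a^2\ell_1/\nu_1$. Thus $n\beta(\alpha+\beta)\le16a^2\log N$. Moreover,
$$W=2\lfloor s/2\rfloor a^2\sigma_{j_*}^2\nu_1\log N/n\ge c\,\nu_1\phi_s/n .$$

*Family 3: the factor covariance.* Suppose first that $\tau>2\ell_1$. Take $N=2$ and $Q=U_0\Lambda^{1/2}(I+\Theta)$, where $\Theta_{kl}=\pm a/\sqrt n$ for even $k$ and odd $l$, and $\Theta_{kl}=0$ otherwise. We have $Q\in\mathcal M$ when $\|\Theta\|\le1/4$. Since $n\ge r$, Lemma A.3(iv) gives condition 3.

Flipping $\Theta_{kl}$ adds $\pm2a/\sqrt n$ times column $k$ of $Q$ to column $l$. So $\beta\le4a^2/n$ and $\alpha\le1$. For even $k$ and odd $l$, the $(k,l)$ entry of $U_0^\top QQ^\top U_0$ is $\sqrt{\ell_k\ell_l}\,\Theta_{kl}$. Hence
$$W=\frac{4a^2}n\sum_{k\text{ even}}\ell_k\sum_{l\text{ odd}}\ell_l\ge\frac{a^2(\tau-\ell_1)\tau}n\ge\frac{a^2\tau^2}{2n}.$$
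If $\tau\le2\ell_1$, use instead the two matrices obtained by multiplying the first column of $U_0\Lambda^{1/2}$ by $1\pm a/\sqrt n$. Both lie in $\mathcal M$. Here $\alpha\le1$, $\beta\le16a^2/n$ and $W=16a^2\ell_1^2/n\ge4a^2\tau^2/n$. This proves the lower bound.

*Comparison with $\Psi$.* Clearly $\underline\Psi\le\Psi$. In case (i), $v_r\lesssim\tau$ and $\sigma_1^2\lesssim\ell_1$, which gives the reverse inequality up to a constant. In case (ii), $\nu\lesssim\nu_1$. Grouping the edges into blocks of length $2m$ also gives $v_r\le2m(\sigma_1^2+\sum_k\sigma_{2mk}^2)\lesssim\sum_k\nu_k$. ∎

### B.4 Proofs of supporting lemmas

#### B.4.1 Proof of Lemma B.1

Say that a centered vector $Y$ has *proxy* $\Gamma$ if $\mathbb Ee^{\langle u,Y\rangle}\le e^{K_0^2u^\top\Gamma u/2}$ for all $u$.

*Step 1: one row.* Let $X$ be a scalar with proxy $w$, and let $Y$ have proxy $\Gamma$. They may be dependent. Let $Z$ be their centered sample covariance over $n$ i.i.d. copies, minus their population covariance. We claim that
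$$\big\|\,\|Z\|^2\big\|_{L^p}\le Cw(\operatorname{tr}\Gamma+p\|\Gamma\|)/n\qquad(1\le p\le n). \tag{B.5}$$
For fixed $u$, Lemma A.3(i) gives $\|\langle u,Z\rangle\|_{L^{2p}}\le C\sqrt{pw\,u^\top\Gamma u/n}$. Here the product of sample means contributes at most $C(p/n)\sqrt{w\,u^\top\Gamma u}$, by Cauchy–Schwarz. Now let $u=g$ be an independent standard Gaussian vector. Since $\mathbb E_g|\langle g,Z\rangle|^{2p}\ge(c\sqrt p\|Z\|)^{2p}$, Fubini's theorem and Lemma A.3(ii) give (B.5).

*Step 2: the largest rows.* This is a truncation argument of the kind used by Gordon et al. (2002). Let $w_1\ge\dots\ge w_d>0$, $a\ge0$ and $b>0$. Let $X_j\ge0$ satisfy $\|X_j\|_{L^p}\le w_j(a+bp)$ for $1\le p\le t+2\log(ed/s)$. Put $\phi=s\max_{j\ge s}w_j\log(ej/s)$. We claim that, with probability at least $1-2e^{-t}$,
$$\max_{|\mathcal I|\le3s}\sum_{j\in\mathcal I}X_j\le C\Big\{(a+bt)\sum_{j\le s}w_j+b\phi\Big\}. \tag{B.6}$$
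By Minkowski's and Markov's inequalities in $L^t$, we have $\sum_{j\le s}X_j\le e(a+bt)\sum_{j\le s}w_j$ outside an event of probability $e^{-t}$.

For $j>s$, put $p_j=t+2\log(ej/s)$, and let $\vartheta=e\{w_s(a+bt)+2b\phi/s\}$. Then $\|X_j\|_{L^{p_j}}\le\vartheta/e$, so
$$\sum_{j>s}\mathbb EX_j\mathbf 1\{X_j>\vartheta\}\le\vartheta\sum_{j>s}e^{-p_j}\le s\vartheta e^{-t}.$$
Outside another event of probability $e^{-t}$, the indices $j>s$ therefore contribute at most $3s\vartheta+s\vartheta$. As $sw_s\le\sum_{j\le s}w_j$, this proves (B.6).

*Step 3: the first bound on $\omega$.* We treat three matrices.

- For row $j$ of $M_{yy}-L$, (B.5) applies with $w=L_{jj}$ and $\Gamma=L$. Summing in $L^t$ gives $\|M_{yy}-L\|_F^2\le C\tau(\tau+t\ell_1)/n$, with probability at least $1-e^{-t}$.
- For row $j$ of $M_{\xi y}$, (B.5) applies with $w=\sigma_j^2$ and $\Gamma=L$.
- Row $j$ of $E_2U$ is the sample covariance of $\xi_j$ and $\sum_{j'\ne j}\xi_{j'}U_{j'}$, which are uncorrelated. So (B.5) applies with $w=\sigma_j^2$ and $\Gamma=U^\top\Sigma U$. Here $\operatorname{tr}\Gamma\le v_r$ and $\|\Gamma\|\le\sigma_1^2$.

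Apply (B.6) to the squared row norms of the last two matrices. For admissible sets, $(E_2)_{\mathcal I\mathcal I}U=(E_2U)_{\mathcal I}$. We obtain $\omega^2\le C\{\Psi+t\nu(\tau+v_s)\}/n$ with probability at least $1-5e^{-t}$.

*Step 4: $\zeta$ and the second bound on $\omega$.* Take the set in Lemma A.3(iii) on every coordinate subset of size $3s\wedge d$. Together these contain at most $e^{10s\log(ed/s)}$ vectors. Apply (B.5) with $p=t+10s\log(ed/s)$, first to $X=Y=\langle u,\xi\rangle$ and then to $X=Y=\langle u,x\rangle$. With probability at least $1-2e^{-t}$, all admissible $\mathcal I$ satisfy
$$\|(M_{\xi\xi}-\operatorname{Cov}\xi)_{\mathcal I\mathcal I}\|\le C\sigma_1^2\sqrt{p/n},\qquad \|(M-\operatorname{Cov}x)_{\mathcal I\mathcal I}\|\le C\nu\sqrt{p/n}.$$
The first inequality bounds $\zeta$, since $\|\Delta(A)\|\le2\|A\|$. The difference of the two matrices is $(E_1)_{\mathcal I\mathcal I}$. It has rank at most $2r$, because $E_1=Q^*B^\top+BQ^{*\top}$ for some $B$. Also $\|(E_2)_{\mathcal I\mathcal I}U\|_F\le\sqrt r\zeta$. Thus $\omega^2\le Cr\nu^2p/n$.

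*Step 5: $\chi$.* By (B.5), $\|E_{jj'}^2\|_{L^p}\le C\nu^2p/n$ for $1\le p\le n$. Apply (B.6) with $(d^2,s^2)$ in place of $(d,s)$, $w_j\equiv1$ and $a=0$. The failure probabilities sum to $9e^{-t}$. ∎

#### B.4.2 Proof of Lemma B.2

(i) Let $G=\Pi_\perp\circ\Pi_\perp$. Its diagonal entries are at least $(1-\mu')^2$. The matrix $\Delta(G)$ is symmetric and nonnegative, with row sums $\Pi_{jj}(1-\Pi_{jj})\le\mu'(1-\mu')$. This also bounds its operator norms for $q=2$ and $q=\infty$. The claim follows from
$$(1-\mu')^2-\mu'(1-\mu')\ge(1-2\mu')/2 .$$

(ii) Write $A'-A=\operatorname{diag}(h)+F$ with $F=\Delta(A'-A)$. Let $\Pi$ project onto the column space of $A$. The matrix $\Pi_\perp(A'-A)\Pi_\perp$ is PSD, so $Gh+f\ge0$ entrywise, where $f=\operatorname{diag}(\Pi_\perp F\Pi_\perp)$. For the positive and negative parts of $h$, this gives $(1-\mu)^2h^-\le\Delta(G)h^++|f|$ entrywise. Hence
$$(1-\mu)^2\|h^-\|\le\mu(1-\mu)\|h^+\|+\|F\|_F .$$
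Exchanging $A$ and $A'$ gives the same inequality with $h^+$ and $h^-$ exchanged. Adding the two yields $\|h\|\le4\|F\|_F/\gamma$. ∎

#### B.4.3 Proof of Lemma B.3

Write $R=RP+PRP_\perp+P_\perp L'P_\perp$. Each of the first two terms has inner product at most $\|NU\|_F\|R\|_F$ with $N$. Let $L'=QQ^\top$. The third term is PSD, with trace
$$\|P_\perp Q\|_F^2=\|P_\perp(QO-Q^*)\|_F^2\le2\|R\|_F^2/\ell_r$$
by Lemma A.1. ∎

#### B.4.4 Proof of Lemma B.4

Put $\epsilon=\|F\|$ and $f=\|FU\|_F$. Every iterate has the form $A=L+F+\operatorname{diag}(h)$.

*Steps 1 and 2 of the algorithm.* We show that they maintain
$$\gamma\rho/4\le h_j\le\rho\quad\text{for all }j,\qquad \rho\ge\gamma\ell_r/400. \tag{B.7}$$
Since $0\le L_{jj}\le\ell_1/2$, we have $\ell_1/4\le\|T\|\le2\ell_1$. So initially $\ell_1\le\rho\le8\ell_1$ and $h_j=\rho-L_{jj}\in[\rho/2,\rho]$, and (B.7) holds.

Assume (B.7). Then $\epsilon\le\gamma\rho/8$, so $A-L\succ0$. In particular $A\succ0$, and
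$$g_j:=1/(A^{-1})_{jj}=\min\{w^\top Aw:\ w_j=1\}.$$
Since $A\succeq\operatorname{diag}(h)-\epsilon I\succeq0$, we have $g_j\ge h_j-\epsilon$.

For an upper bound, let $w$ be the $j$th column of $P_\perp$ divided by $1-P_{jj}$. Then $w_j=1$, $Lw=0$, and
$$\|w\|^2-1=\frac{P_{jj}}{1-P_{jj}}\le2\mu=1-\gamma .$$
Hence $g_j\le h_j+(1-\gamma)\rho+2\epsilon$. The updated error $h_j'=h_j-g_j+(1-\gamma/2)\rho$ therefore satisfies
$$\gamma\rho/4\le\gamma\rho/2-2\epsilon\le h_j'\le(1-\gamma/2)\rho+\epsilon\le(1-\gamma/4)\rho .$$
An update occurs only when $\rho>\gamma\lambda_r(A)/300\ge\gamma\ell_r/300$. So the new $\rho$ is at least $\gamma\ell_r/400$, and (B.7) persists.

If the cap on the number of rounds is reached, then $\rho\le8\ell_1/n\le\gamma\ell_r/300$. Thus on exit we always have $300\rho\le\gamma\lambda_r(A)\le\gamma\ell_r+9\rho/8$, and so $\rho\le\gamma\ell_r/298$. Consequently
$$a:=\epsilon+\|h\|_\infty\le9\rho/8\le\gamma\ell_r/256. \tag{B.8}$$

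*Step 3 of the algorithm.* Suppose $a\le\gamma\ell_r/256$, and put $b=f+\|h\|_2$. Then $\|A-L\|\le a$ and $\|(A-L)U\|_F\le b$.

Let $R=[A]_r-L$. Optimality of $[A]_r$ gives $\|R\|_F^2\le2\langle A-L,R\rangle$. By Lemma B.3 and $a\le\ell_r/8$,
$$\|[A]_r-L\|_F\le8b. \tag{B.9}$$
Since $\Pi_\perp[A]_r=0$, this gives $\|\Pi_\perp L\|_F\le8b$. Weyl's inequality gives $\|\Pi_\perp A\|\le a$, so $\|\Pi_\perp L\|\le2a$.

By Lemma A.2, $\|\Pi-P\|\le\gamma/4$ and $\|P_\perp\Pi\|_F\le8b/\ell_r$. Apply Lemma B.2(i) with $\mu'=\mu+\gamma/4$. It shows that $G=\Pi_\perp\circ\Pi_\perp$ has an inverse of norm at most $4/\gamma$, for both $q=2$ and $q=\infty$. The next error $h'$ solves
$$Gh'=-\operatorname{diag}(\Pi_\perp L\Pi_\perp)-\operatorname{diag}(\Pi_\perp F\Pi_\perp).$$

For the first term, write $\Pi_\perp L\Pi_\perp=(\Pi_\perp L)U\Lambda^{-1}U^\top(L\Pi_\perp)$. Its spectral norm is at most $4a^2/\ell_r$, and its Frobenius norm is at most $16ab/\ell_r$.

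The second term has entries at most $\epsilon$ in absolute value. Because $F$ has zero diagonal, $\operatorname{diag}(\Pi_\perp F\Pi_\perp)=-\operatorname{diag}(F\Pi+\Pi F\Pi_\perp)$. Its Euclidean norm is thus at most $2\|F\Pi\|_F\le2f+16ab/\ell_r$.

The next values $a'$ and $b'$ therefore satisfy
$$a'\le\frac{5\epsilon}\gamma+\frac{16a^2}{\gamma\ell_r}\le\frac{\gamma\ell_r}{256},\qquad b'\le\frac{9f}\gamma+\frac{128ab}{\gamma\ell_r}\le\frac{9f}\gamma+\frac b2 .$$
By (B.8), initially $b\le\sqrt d\,a\le\sqrt d\,\ell_r/256$. After $K$ rounds, $b\le18f/\gamma+\ell_r/(256n)$. Now apply (B.9). ∎

#### B.4.5 Proof of Lemma B.5

Let $\theta$ and $\theta'$ differ in one coordinate, and put $X=\Omega_\theta^{-1/2}(\Omega_{\theta'}-\Omega_\theta)\Omega_\theta^{-1/2}$. Since $\Omega_{\theta'}-\Omega_\theta=qb^\top+bq^\top+bb^\top$,
$$\|X\|_F^2\le\big(2\sqrt{\alpha\beta}+\beta\big)^2\le8\beta(\alpha+\beta)\le\frac{\log N}{4n}\le\frac14 .$$
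The divergence between the two samples is therefore
$$\tfrac n2\{\operatorname{tr}X-\log\det(I+X)\}\le\tfrac n2\|X\|_F^2\le(\log N)/8 .$$

Draw $\theta$ uniformly, and let $\widehat\theta$ minimize $\|\widehat L-L_{\widehat\theta}\|_F$. Put $H=\sum_gw_g\mathbf 1\{\widehat\theta_g\ne\theta_g\}$. Lemma A.4, applied to each coordinate conditionally on the others, gives $\mathbb EH\ge W/5$. As $H\le W$, we get $\mathbb P(H\ge W/10)\ge1/10$.

By condition 1, $H\le4\|\widehat L-L_\theta\|_F^2$. Removing the event $Q_\theta\notin\mathcal M$ leaves probability at least $1/20$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Assumption 3.2 forces $d\ge s\ge3$, so Theorem 3.2(b) applies with $t=\log d$. Here $\Psi_t\le C\nu^2s(r+\log d)$. Put $\kappa=\nu\sqrt{(r+\log d)/n}$. By the proof of Theorem 3.2, with probability at least $1-9/d$, the matrix $\widehat V$ has at most $s$ nonzero rows and
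$$\|P_\perp\widehat V\|_F\le\tfrac14\wedge\frac{C\sqrt s\,\kappa}{\ell_r}.$$

Row $j$ of $EU$ is the error of the sample covariance of two quantities: coordinate $j$ of $x$, and $U^\top$ applied to $x$ with that coordinate set to zero. They have proxies $\nu$ and $\nu I_r$. By (B.5) and union bounds, with probability at least $1-2/d$,
$$\max_j\|(EU)_j\|\le C\kappa,\qquad \max_{j,j'}|E_{jj'}|\le C\nu\sqrt{\log d/n}.$$

The matrix $P_\perp\widehat V$ has at most $2s$ nonzero rows. Using the sample size condition, for every $j$,
$$\|(E\widehat V)_j\|\le C\kappa+C\nu\sqrt{\frac{2s\log d}n}\cdot\frac{\sqrt s\,\kappa}{\ell_r}\le C'\kappa .$$
An edge outside $S$ thus scores at most $C'\kappa$. By (B.2) and $\|L_j\|\ge\sqrt{\ell_r}\|q_j\|$, an edge in $S$ scores at least $\sqrt{\ell_r}\|q_j\|/4-C'\kappa$. The signal condition makes this larger than $C'\kappa$. ∎
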